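# Faster Exact Sequential Paging under an Average Delay Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile user is in one of $n$ cells, with known probabilities that are multiples of $1/M$. The cells are paged in rounds, and the average number of cells paged is to be minimized while the average number of rounds is at most $D^*$. For $w$ rounds, the dynamic program of Krishnamachari, Gau, Wicker and Haas solves this problem in $O(wn^2D^*M)$ time. We give a deterministic exact algorithm that takes $\tilde O(wnM)$ time, where $\tilde O$ hides factors polylogarithmic in $nM$. If the number of rounds is not limited, it takes $\tilde O(n^{5/4}M)$ time. Neither bound depends on $D^*$. We also show that, under the Strong Exponential Time Hypothesis, no exact algorithm takes $M^{1-\varepsilon}n^{O(1)}$ time for a fixed $\varepsilon>0$.

**Keywords:** cellular networks, sequential paging, average delay, dynamic programming, proximity

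## 1. Introduction

A cellular network that has a call for a user must first find the user's cell. Paging all candidate cells at once is fast but uses the most bandwidth. Paging them one at a time saves bandwidth but keeps the caller waiting. Sequential paging lies between the two: the cells are divided into zones, and one zone is paged per round until the user answers.

Rose and Yates [13] showed that more probable cells should be paged first. They used dynamic programming to minimize the paging cost when the worst case delay is bounded, and to minimize a weighted sum of cost and average delay. With $n$ cells and $w$ rounds, the first of these programs takes $O(wn^2)$ time [11]. Bar-Noy, Feng and Golin [5] reduced this to $O(wn)$ using the Monge property (see also [4]), and Golin and Zhang [9] reduced the space to $O(n)$.

A bound on the *average* delay is harder to handle. It is treated in [13] by a continuous approximation. Abutaleb and Li [2] argued, by comparison with Knapsack, that the problem is NP-complete. Krishnamachari, Gau, Wicker and Haas [11] then solved it exactly in $O(wn^2A)$ time, where $A$ is the number of discrete delay values in their table. If the probabilities have common denominator $M$, the table has a delay value for each multiple of $1/M$ up to the bound $D^*$, so $A=\Theta(D^*M)$. We know of no faster published exact algorithm for this problem.

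The Monge speed-up of [5] can be carried over to this table in a routine way, and the round index can be dropped when the rounds are not limited. We therefore compare our bounds with that baseline as well.

| | $w$ rounds | Worst case over $w$ and $D^*$ | Rounds not limited, worst case over $D^*$ |
|---|---|---|---|
| Algorithm of [11] | $O(wn^2D^*M)$ | $O(n^4M)$ | $O(n^4M)$ |
| With the routine speed-ups | $O(wnD^*M)$ | $O(n^3M)$ | $O(n^2M)$ |
| This paper | $\tilde O(wnM)$ | $\tilde O(n^2M)$ | $\tilde O(n^{5/4}M)$ |

The baseline already spends constant time per table entry, so any further gain must come from skipping entries. Our main tool for this is a proximity theorem. Give each cell a length equal to the square root of its probability. In these coordinates, every nearly optimal sequence of zones lies close to the solution of one strongly convex program. This holds for every location distribution, with no smoothness assumption, and it limits the number of entries that can matter.

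Several ingredients are borrowed. Lists of undominated partial solutions go back to Nemhauser and Ullmann [12], and Lagrangian bounds are a standard way to prune constrained path problems [6,10]. Our exchange of boundaries between two solutions is in the spirit of the path swaps of [3]. The change of coordinates is a form of companding, as used in quantization theory [7]. Proximity to a relaxation has been used to shrink dynamic programs for Knapsack and integer programming [8]. Our contributions are the proximity theorem for paging, the resulting running times, and a reduction from Subset Sum that shows the exponent of $M$ to be conditionally optimal.

Section 2 sets up the model. Section 3 states the main theorem and describes the algorithm. Section 4 bounds its work and gives the lower bound, and section 5 concludes. The proofs are collected in the appendix.

## 2. Definitions and notation

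There are $n\ge2$ cells. The user is in cell $c$ with probability $\pi_c=a_c/M$, where the *weights* $a_1\ge\dots\ge a_n\ge0$ are integers with sum $M$. Let
$$T(j)=\sum_{c>j}a_c ,\qquad 0\le j\le n .$$
An arithmetic operation on integers of $O(\log(nM))$ bits counts as one step.

Suppose the cells are partitioned into non-empty *paging zones* $Z_1,Z_2,\dots$, where $Z_i$ has $n_i$ cells and probability $p_i$. The average paging cost and the average delay are
$$\overline L=\sum_i (n_1+\dots+n_i)\,p_i,\qquad \overline D=\sum_i i\,p_i .$$
Following [11], we call our task problem B.

**Problem B.** Minimize $\overline L$ subject to $\overline D\le D^*$, or report that no partition meets the constraint.

We consider three versions. For a given $w\le n$, version $\mathrm B_=$ requires exactly $w$ zones, as the table of [11] does, and version $\mathrm B_\le$ allows at most $w$ zones. Version $\mathrm B_\infty$ has no limit, so it is $\mathrm B_\le$ with $w=n$.

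Swapping a cell with a more probable cell from a later zone raises neither $\overline L$ nor $\overline D$ [13]. We may therefore take the zones to be consecutive intervals of cells, and describe them by their right endpoints.

**Definition.** Let $\beta_i=n-w+i$ for $\mathrm B_=$, and $\beta_i=n$ for the other versions. A *schedule* is an integer vector $b$ with $0=b_0\le b_1\le\dots\le b_w=n$ and $b_i\le\beta_i$ for all $i$. Its *cost* and *delay* are
$$\ell(b)=\sum_{i=1}^w b_i\big(T(b_{i-1})-T(b_i)\big)=\sum_{c=1}^n a_c\min\{b_i:b_i\ge c\},\qquad d(b)=\sum_{i=0}^{w-1}T(b_i). \tag{1}$$
It is *feasible* if $d(b)\le K$, where $K=\lfloor MD^*\rfloor$.

Both quantities in (1) are integers between $M$ and $nM$. Every allowed partition into intervals gives a schedule with $\ell=M\overline L$ and $d=M\overline D$, after padding with copies of $n$ if necessary. Schedules may also contain empty zones, but this does no harm.

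**Lemma 1.** Any schedule $b$ can be turned in $O(w)$ time into an allowed partition with $M\overline L\le\ell(b)$ and $M\overline D\le d(b)$.

*Proof.* See appendix. □

*An example.* Let $M=20$ and $a=(7,5,3,2,2,1)$, so that $T=(20,13,8,5,3,1,0)$. The schedule $(0,2,4,6)$ pages two cells in each of three rounds. It has $\ell=2\cdot12+4\cdot5+6\cdot3=62$ and $d=20+8+3=31$. Thus $\overline L=3.1$ and $\overline D=1.55$.

## 3. Optimization under the average delay constraint

**Theorem 1 (Main result).** For location probabilities that are multiples of $1/M$, and for every $D^*$, a deterministic algorithm solves

(i) $\mathrm B_=$ and $\mathrm B_\le$ exactly in $O\big(wnM\log n\,\log(nM)\big)$ time;

(ii) $\mathrm B_\infty$ exactly in $O\big(n^{5/4}M\sqrt{\log n}\,\log(nM)\big)$ time.

*Proof.* Combine lemma 1 with theorems 2, 3 and 5 below. □

### 3.1. Putting a price on delay

For a price $\lambda\ge0$, let $\Phi(b)=\ell(b)+\lambda d(b)$. Let $\Phi^*$ be the minimum of $\Phi$ over all schedules, feasible or not. A minimizer of $\Phi$ need not solve problem B. At the right price, however, every solution of problem B nearly minimizes $\Phi$.

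**Theorem 2.** In $O(wn\log(nM))$ time, or $O(n\log(nM))$ time for $\mathrm B_\infty$, one can either solve the problem or find a rational $\lambda>0$, with numerator and denominator at most $nM$, such that every feasible schedule $b$ of minimum cost satisfies
$$\Phi(b)\le\Phi^*+\lambda M. \tag{2}$$

*Proof.* See appendix. □

We fix this $\lambda$ from now on.

### 3.2. A dynamic program on lists

A *state* is a pair $(i,j)$ such that some schedule has $b_i=j$. Let $f(i,j)$ be the least contribution to $\Phi$ of the first $i$ zones of such a schedule. Then $f(0,0)=0$, $f(w,n)=\Phi^*$, and
$$f(i+1,j')=\min_{j\le j'}\Big\{f(i,j)+\lambda T(j)+j'\big(T(j)-T(j')\big)\Big\}, \tag{3}$$
where the minimum is over states $(i,j)$.

**Definition.** A *label* of the state $(i,j)$ is the pair $(\ell,d)$ contributed to (1) by zones $i+1,\dots,w$ of a schedule with $b_i=j$. It is *efficient* if no other label of that state is at most as large in both coordinates. It is *admissible* if
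$$f(i,j)+\ell+\lambda d\le\Phi^*+\lambda M. \tag{4}$$
The list $S(i,j)$ consists of the labels that are both efficient and admissible.

Among the optimal schedules, take one with least delay. Its label at $(0,0)$ is efficient, and by theorem 2 it is admissible. So the answer is the cheapest label in $S(0,0)$ with $d\le K$.

The lists are built backwards from $S(w,n)=\{(0,0)\}$. The *candidates* for $S(i,j)$ are the pairs
$$\big(\ell'+j'(T(j)-T(j')),\ d'+T(j)\big),\qquad j'\ge j,\quad(\ell',d')\in S(i+1,j'). \tag{5}$$
For $\mathrm B_\infty$ we drop the index $i$ and allow only non-empty zones. The states are then $j=0,\dots,n$, and (3) and (5) are restricted to $j'>j$.

**Theorem 3.** Each list consists of the admissible candidates that no other candidate dominates. If there are $N$ states and the lists contain $P$ labels in total, then all lists, and an optimal schedule, can be computed in $O((N+P)\log(nM))$ time.

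*Proof.* See appendix. □

One may also stop each list once its delay exceeds $K$. The algorithm is then never more than a logarithmic factor slower than the baseline of section 1, even when $D^*$ is small.

## 4. Performance of the algorithm

It remains to bound $P$. A list has at most $wM+1$ labels, since their delays are distinct. For a fixed $j$, this allows about $w^2M$ labels over all rounds. We show that there are only $O(wM\log n)$.

### 4.1. A convex relaxation

The objects in this subsection are used only in the analysis. Put $a(t)=a_{\lceil t\rceil}$ for $0<t\le n$. For real $x\in[0,n]$ let
$$T(x)=\int_x^n a(t)\,dt,\qquad \mu(x)=\int_x^n t\,a(t)\,dt,\qquad u(x)=\int_0^x\sqrt{a(t)}\,dt .$$
Define $\Theta$ on $[0,u(n)]$ by $\Theta(u(x))=T(x)$. This is well defined, because $T=0$ wherever $u$ is locally constant. The successive slopes of $\Theta$ are $-\sqrt{a_c}$, so $\Theta$ is convex and falls from $M$ to $0$.

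The *excess* of an interval is $e(x,x')=\int_x^{x'}(x'-t)a(t)\,dt$. From (1),
$$\ell(b)=\mu(0)+\sum_{k=1}^w e(b_{k-1},b_k). \tag{6}$$
Since $a$ is non-increasing,
$$e(x,x')=\iint_{x<t<t'<x'}a(t)\,dt\,dt'\ \ge\iint_{x<t<t'<x'}\sqrt{a(t)a(t')}\,dt\,dt'=\tfrac12\big(u(x')-u(x)\big)^2. \tag{7}$$
This suggests minimizing the convex function
$$\Psi(y)=\tfrac12\sum_{k=1}^w(y_k-y_{k-1})^2+\lambda\sum_{k=0}^{w-1}\Theta(y_k)$$
over real vectors with $0=y_0\le\dots\le y_w=u(n)$ and $y_k\le u(\beta_k)$. Let $y^*$ be the minimizer, and put
$$\delta_k=y_k^*-y_{k-1}^*,\qquad \sigma=\delta_1,\qquad h=\lceil2\log_2n\rceil,\qquad G=2h\sigma^2+(h+1)\lambda M+2M .$$

**Theorem 4 (Proximity).** Let $w\ge2h$, and let $b$ be any schedule satisfying (2). Define
$$\eta_k=u(b_k)-u(b_{k-1})-\delta_k,\qquad \xi_k=e(b_{k-1},b_k)-\tfrac12\big(u(b_k)-u(b_{k-1})\big)^2\ge0 .$$
Then
$$\tfrac12\sum_{k=1}^w\eta_k^2+\sum_{k=1}^w\xi_k\le G .$$

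*Proof.* See appendix. □

Although the left side sums over $w$ zones, $G$ contains no factor of $w$. This is the source of the savings.

### 4.2. The number of labels

**Theorem 5.** For $\mathrm B_=$ and $\mathrm B_\le$, every $j$ satisfies $\sum_i|S(i,j)|=O(wM\log n)$. For $\mathrm B_\infty$, every $j$ satisfies $|S(j)|=O(n^{1/4}M\sqrt{\log n})$.

*Proof.* See appendix. □

### 4.3. A lower bound

The running times of theorem 1, like that of [11], are polynomial in $M$ rather than in $\log M$. The NP-hardness asserted in [2] would rule out a bound polynomial in $\log M$ unless $\mathrm P=\mathrm{NP}$, but it would still allow a bound such as $\sqrt M\,n^{O(1)}$.

To exclude this too, we use a theorem of Abboud, Bringmann, Hermelin and Shabtay [1]. Under the Strong Exponential Time Hypothesis (SETH), for every $\varepsilon>0$ there is a $\zeta>0$ such that Subset Sum with $m$ numbers and target $\tau$ cannot be solved in $O(\tau^{1-\varepsilon}2^{\zeta m})$ time.

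**Theorem 6.** Subset Sum with $m$ numbers and target $\tau$ reduces in polynomial time to the decision form of $\mathrm B_\infty$ with $n=O(m^3)$ and $M=O(m^4\tau)$. Hence, under SETH, none of $\mathrm B_\infty$, $\mathrm B_\le$ and $\mathrm B_=$ (with $w$ part of the input) can be solved in $M^{1-\varepsilon}n^{O(1)}$ time for a fixed $\varepsilon>0$.

*Proof.* See appendix. □

## 5. Conclusion

When the location probabilities are multiples of $1/M$, optimal paging under an average delay constraint can be computed in $\tilde O(wnM)$ time. Up to logarithmic factors, this removes a factor $nD^*$ from the bound of [11]. With no limit on the number of rounds, the worst case falls from $O(n^4M)$ to $\tilde O(n^{5/4}M)$.

Under SETH the exponent of $M$ cannot be lowered. We have no matching lower bound for the dependence on $n$ and $w$. In particular, we do not know whether $\mathrm B_\infty$ can be solved in $\tilde O(nM)$ time.

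## Appendix. Proofs

We use one standard fact about lower envelopes. Suppose lines are inserted in non-increasing order of slope, and their minimum is queried at non-decreasing arguments. Then each operation takes constant amortized time. One keeps the envelope in a double-ended queue, discarding obsolete lines from the back on insertion and from the front on a query.

### Proof of lemma 1

Let $0=z_0\le\dots\le z_w=n$ be integers. We call the schedule with entries $\min(z_i,\beta_i)$ the *clipping* of $z$.

Every value of $z$ occurs in its clipping. Indeed, $z_i>\beta_i$ is possible only for $\mathrm B_=$. In that case $z_i=\beta_k$ for some $k>i$, and $\min(z_k,\beta_k)=z_i$. By the second formula for $\ell$ in (1), clipping therefore does not raise the cost.

Now let $z$ list the distinct values of $b$ in increasing order, followed by copies of $n$. Then $\ell(z)=\ell(b)$ and $z_i\ge b_i$. The clipping $b'$ of $z$ also satisfies $b_i'\ge b_i$, so $d(b')\le d(b)$ and $\ell(b')\le\ell(b)$.

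For $\mathrm B_=$, the vector $b'$ is strictly increasing, because $\beta$ is strictly increasing and $z$ is strictly increasing until it reaches $n$. For the other versions, all empty zones of $b'$ come at the end and can be dropped. □

### Proof of theorem 2

*Finding the price.* Apart from the term $-j'T(j')$, the right side of (3) is a minimum of lines with slopes $T(j)$, evaluated at $j'$. So for any given price, a minimizer of $\Phi$ can be found in $O(wn)$ time, or $O(n)$ time for $\mathrm B_\infty$.

If the minimizer found at price $0$ is feasible, it is optimal. At price $nM$, every minimizer has minimum delay, since costs differ by less than $nM$. If that minimizer is infeasible, there is no solution.

Otherwise, bisect the interval $[0,nM]$, keeping an infeasible minimizer $r$ for the lower end and a feasible minimizer $q$ for the upper end. Stop when the length is below $(nM)^{-2}$. This takes $O(\log(nM))$ bisections.

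As a function of a real price, $\Phi^*$ is concave and piecewise linear. Its breakpoints are rationals with denominator at most $nM$, so the final closed interval contains at most one. It contains at least one, since the supporting lines given by $q$ and $r$ have different slopes. Both schedules are minimizers at this breakpoint, which is therefore
$$\lambda=\frac{\ell(q)-\ell(r)}{d(r)-d(q)} .$$
If $\lambda=0$, then $q$ is optimal. Assume $\lambda>0$.

*Proving (2).* Among all minimizers at this price, now let $q$ be a feasible one with largest delay and $r$ an infeasible one with smallest delay. No minimizer has delay strictly between $d(q)$ and $d(r)$.

Sort $q_1,\dots,q_w,r_1,\dots,r_w$ into $z_1\le\dots\le z_{2w}$, and put
$$r'=(0,z_1,z_3,\dots,z_{2w-1}),\qquad q'=(0,z_2,z_4,\dots,z_{2w}).$$
These are schedules, since $z_{2i}\le\max(q_i,r_i)\le\beta_i$ and $z_{2w-1}=z_{2w}=n$.

For each cell $c$, one of the first two entries of $z$ that are at least $c$ goes to $q'$ and the other goes to $r'$. By (1), it follows that $\ell(q')+\ell(r')\le\ell(q)+\ell(r)$. Also $d(q')+d(r')=d(q)+d(r)$. Hence $q'$ and $r'$ are both minimizers. Moreover,
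$$0\le d(r')-d(q')=\sum_{i=1}^{w-1}\big(T(z_{2i-1})-T(z_{2i})\big)\le M .$$
If $d(r)-d(q)>M$, then $d(q')$ would lie strictly between $d(q)$ and $d(r)$, which is impossible. Thus $K-d(q)<d(r)-d(q)\le M$. A feasible schedule $b$ of minimum cost now satisfies
$$\Phi(b)\le\ell(q)+\lambda K\le\Phi^*+\lambda M. \qquad\square$$

### Proof of theorem 3

*The recursion.* Take a label in $S(i,j)$ and a schedule that attains it, with $b_{i+1}=j'$. The label of that schedule at $(i+1,j')$ is efficient, since improving it would improve the label at $(i,j)$. It is admissible by (3) and (4). So every member of $S(i,j)$ is a candidate.

Conversely, suppose an admissible candidate is not efficient. Then some efficient label dominates it. That label is also admissible, and hence is a candidate. This proves the first assertion.

*The data structure.* Compute $f$ by (3). For each round $i$, use a binary trie whose keys are the delays $d'\in[0,nM]$, with nodes created on demand. A label $(\ell',d')\in S(i+1,j')$ defines two lines,
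$$t\mapsto\ell'+j'(t-T(j'))\qquad\text{and}\qquad t\mapsto\ell'+j'(t-T(j'))+\lambda d' .$$
Each trie node keeps one lower envelope for each kind of line, over all labels in its subtree.

Sweep $j$ from $n$ down to $0$. At position $j$, first insert $S(i+1,j)$ and then compute $S(i,j)$, skipping either step if its state does not exist. The slopes inserted are non-increasing and the query arguments $T(j)$ are non-decreasing. Each visit to a trie node therefore takes constant amortized time.

At $t=T(j)$, the first envelope of a node gives the least cost of a candidate in its subtree. The second tells whether the subtree contains an admissible candidate. So an insertion, and each of the following steps, takes $O(\log(nM))$ amortized time. Start with $\ell_0=\infty$, and repeat the steps until a search fails.

1. Find the least delay $d_1$ of a candidate with cost below $\ell_0$.
2. Find the least delay $d_2\ge d_1$ of an admissible candidate.
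3. Output the cheapest candidate $(\ell_2,d_2)$ with delay $d_2$, and set $\ell_0=\ell_2$.

*Correctness of an iteration.* The output is admissible. A candidate $(\ell,d)$ with $d_1\le d<d_2$ is not admissible, so $\ell+\lambda d>\ell_2+\lambda d_2$, and hence $\ell>\ell_2$. Whether or not $d_1=d_2$, it follows that $\ell_2$ is below the old value of $\ell_0$. Candidates with delay below $d_1$ cost at least that old value. Thus no other candidate dominates the output.

No member of the list is skipped. A member with larger delay than the previous output must have smaller cost. Its delay is therefore at least $d_1$ and, since it is admissible, at least $d_2$.

Each label is output once and inserted at most once, and each state has one failed search. This gives the time bound. A pointer from each label to the label it extends recovers the schedule. For $\mathrm B_\infty$, use a single trie and insert $S(j)$ after computing it. □

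### Two lemmas on the relaxation

**Lemma 2.** We have $\sigma=\delta_1\ge\delta_2\ge\dots\ge\delta_w$ and $\sigma^2-\delta_w^2\le2\lambda M$.

*Proof.* Let $1\le i<w$. If $y_i^*<u(\beta_i)$ and $\delta_i<\delta_{i+1}$, then slightly raising $y_i^*$ is allowed and lowers $\Psi$, a contradiction. If $y_i^*=u(\beta_i)$, then, since $u$ is concave and $\beta$ is an arithmetic progression,
$$\delta_i\ge u(\beta_i)-u(\beta_{i-1})\ge u(\beta_{i+1})-u(\beta_i)\ge\delta_{i+1}.$$
This proves monotonicity.

Suppose $\delta_i>\delta_{i+1}$. Then $\delta_i>0$, so slightly lowering $y_i^*$ is allowed. Optimality gives $\delta_i-\delta_{i+1}\le\lambda s$, where $-s$ is the left derivative of $\Theta$ at $y_i^*$. Convexity gives $s\delta_i\le\Theta(y_{i-1}^*)-\Theta(y_i^*)$. Therefore
$$\delta_i^2-\delta_{i+1}^2\le2\delta_i(\delta_i-\delta_{i+1})\le2\lambda\big(\Theta(y_{i-1}^*)-\Theta(y_i^*)\big).$$
This also holds when $\delta_i=\delta_{i+1}$. Summing over $i$ proves the second claim. □

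**Lemma 3.** If $w\ge2h$, then $\Phi^*\le\mu(0)+\Psi(y^*)+2h\sigma^2+h\lambda M+2M$.

*Proof.* We turn $y^*$ into a schedule. Inequality (7) can be far from tight in a zone where $a$ drops sharply, so we first relocate $h$ boundaries.

Let $x_0=0$ and $x_w=n$. For $0<i<w$, let $x_i$ be the least $x$ with $u(x)=y_i^*$. Then $x_i\le\beta_i$ and $T(x_i)=\Theta(y_i^*)$.

For $0\le k\le h$, let $s_k$ be the number of cells with $a_c>2^{-k}M$, so $s_0=0$. On each interval $(s_{k-1},s_k]$, the function $a$ varies by a factor of at most $2$. On $(s_h,n]$, it is at most $M/n^2$.

Delete the $h$ points $x_1,x_3,\dots,x_{2h-1}$ and insert the $h$ points $s_1,\dots,s_h$, keeping repetitions. Sort the result as $0=z_0\le\dots\le z_w=n$, and put $\Delta_i=u(z_i)-u(z_{i-1})$.

The deletions merge $h$ disjoint pairs of intervals. By lemma 2, each merge adds $\delta_{2k-1}\delta_{2k}\le\sigma^2$ to half the sum of the squared $u$-lengths. The insertions only split intervals. Hence
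$$\Delta_i\le2\sigma,\qquad \tfrac12\sum_i\Delta_i^2\le\tfrac12\sum_i\delta_i^2+h\sigma^2 .$$

Consider a non-empty interval $(z_{i-1},z_i)$ inside $(s_{k-1},s_k]$. Let $\theta_i\ge1$ be the ratio of the largest to the smallest value of $a$ on it. Comparing the two integrands in (7) gives
$$e(z_{i-1},z_i)-\tfrac12\Delta_i^2\le\big(\sqrt{\theta_i}-1\big)\tfrac12\Delta_i^2\le(\theta_i-1)\sigma^2 .$$
For a fixed $k$, monotonicity of $a$ gives $\prod\theta_i\le2$, so $\sum(\theta_i-1)\le\prod\theta_i-1\le1$. These errors therefore total at most $h\sigma^2$. The intervals inside $(s_h,n]$ have total excess at most $n\cdot n\cdot M/n^2=M$.

Extend $\ell$ to real vectors by $\ell(z)=\int_0^n a(t)\min\{z_i:z_i\ge t\}\,dt$. This agrees with (1) on integer vectors and still satisfies (6). We have shown that
$$\ell(z)\le\mu(0)+\tfrac12\sum_i\delta_i^2+2h\sigma^2+M .$$

Finally, let $b_i=\min(\lceil z_i\rceil,\beta_i)$. Rounding up adds at most $M$ to the cost, and clipping adds nothing, as in the proof of lemma 1.

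Only $h$ points were inserted, so $z_i\ge x_{i-h}$ for $i\ge h$. Also $\beta_i\ge\beta_{i-h}\ge x_{i-h}$. Thus $b_i\ge x_{i-h}$, and
$$d(b)\le hM+\sum_{i=0}^{w-1}\Theta(y_i^*).$$
The lemma follows from $\Phi^*\le\ell(b)+\lambda d(b)$. □

### Proof of theorem 4

The vector $y_k=u(b_k)$ lies in the domain of $\Psi$. By (6),
$$\Phi(b)=\mu(0)+\Psi(y)+\sum_k\xi_k. \tag{A.1}$$
The domain is convex and so is $\Theta$. For $0<s<1$ we therefore have
$$\Psi(y^*)\le\Psi\big((1-s)y^*+sy\big)\le(1-s)\Psi(y^*)+s\Psi(y)-\tfrac12s(1-s)\sum_k\eta_k^2 .$$
Rearranging, dividing by $s$ and letting $s\to0$ gives $\Psi(y)\ge\Psi(y^*)+\frac12\sum_k\eta_k^2$. Together with (A.1), (2) and lemma 3, this yields
$$\tfrac12\sum_k\eta_k^2+\sum_k\xi_k\le\Phi^*+\lambda M-\mu(0)-\Psi(y^*)\le G. \qquad\square$$

### Proof of theorem 5

Let $\Lambda=\max(1,\lambda)$. The labels in one list have distinct integer costs and distinct integer delays. The left side of (4) is always at least $\Phi^*$, so their values $\ell+\lambda d$ lie in an interval of length $\lambda M$.

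If the costs in a list $S$ lie in an interval of length $W$, its delays therefore lie in an interval of length $W/\lambda+M$. Counting costs when $\lambda\le1$ and delays when $\lambda>1$ gives
$$|S|\le W/\Lambda+M+1. \tag{A.2}$$

**Versions $\mathrm B_=$ and $\mathrm B_\le$.** If $w<2h$, the bound $|S(i,j)|\le wM+1$ suffices. Assume $w\ge2h$, fix $j$, and put $\rho=\sqrt{2wG}$. Round $w$ has a single label, so we consider only $i<w$.

Take a label $(\ell,d)\in S(i,j)$. Join the zones that attain it to a prefix that attains $f(i,j)$. The resulting schedule $b$ satisfies (2). Theorem 4 and the Cauchy–Schwarz inequality give $\sum_k|\eta_k|\le\rho$, and hence
$$|u(b_k)-y_k^*|\le\rho\qquad\text{for all }k. \tag{A.3}$$
In particular, $S(i,j)$ is empty unless $i$ belongs to
$$I=\{i<w:\ |y_i^*-u(j)|\le\rho\},$$
which is a set of consecutive integers.

*Case 1: $\sigma^2\le4\Lambda M$.* Here $G\le(9h+3)\Lambda M$. The cost of the label is
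$$\ell=\mu(j)+\tfrac12\sum_{k>i}\delta_k^2+\sum_{k>i}\big(\delta_k\eta_k+\tfrac12\eta_k^2+\xi_k\big). \tag{A.4}$$
The first two terms depend only on the state. By lemma 2 and theorem 4, the last sum has absolute value at most $\rho\delta_{i+1}+G$. So (A.2) applies with $W=2\rho\delta_{i+1}+2G$.

The sum $\sum_{i\in I}\delta_{i+1}$ telescopes and is at most $2\rho+\sigma\le3\rho$. Therefore
$$\sum_{i\in I}|S(i,j)|\le\frac{6\rho^2+2wG}{\Lambda}+w(M+1)=\frac{14wG}{\Lambda}+w(M+1)=O(whM).$$

*Case 2: $\sigma^2>4\Lambda M$.* Here $G\le3h\sigma^2$, and lemma 2 gives $\delta_k^2\ge\sigma^2/2$ for every $k$. Any interval of length $2\rho$ thus contains at most
$$\kappa=1+2\rho/\delta_w=O(\sqrt{wh})$$
of the points $y_k^*$. In particular, $|I|\le\kappa$.

The delay of the label is $d=\sum_{k=i}^{w-1}\Theta(u(b_k))$. Put $\Theta'=0$ outside $[0,u(n)]$. By (A.3), $d$ lies in an interval that depends only on $i$ and has length at most
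$$\sum_k\int_{y_k^*-\rho}^{y_k^*+\rho}|\Theta'(v)|\,dv\le\kappa\int|\Theta'(v)|\,dv=\kappa M .$$
Hence $\sum_{i\in I}|S(i,j)|\le\kappa(\kappa M+1)=O(whM)$.

**Version $\mathrm B_\infty$.** Here $w=n$. The inequality $n<2h$ holds only for bounded $n$, and then $|S(j)|\le nM+1=O(M)$. Assume $n\ge2h$.

The Cauchy–Schwarz inequality gives $u(n)^2\le nM$. By lemma 2, $\delta_n\le u(n)/n$, so $\delta_n^2\le M$ and $\sigma^2\le3\Lambda M$. Thus $G=O(h\Lambda M)$.

Next let $s=\lceil\sqrt n\rceil$, and consider the schedule that pages $s$ cells per round until none remain. Its total excess and its delay are each at most $sM$. Identity (A.1) holds for every schedule, so
$$\tfrac12\sum_k\delta_k^2\le\Psi(y^*)\le2s\Lambda M .$$

Fix one prefix that attains $f(j)$. Join it to the zones of each label in $S(j)$, and pad with copies of $n$. Each resulting schedule $b$ satisfies (2). Applying (A.4) to the whole schedule, and then theorem 4 and Cauchy–Schwarz, gives
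$$\Big|\ell(b)-\mu(0)-\tfrac12\sum_k\delta_k^2\Big|\le\Big(2G\sum_k\delta_k^2\Big)^{1/2}+G=O\big(\Lambda M\,n^{1/4}\sqrt h\big).$$
The prefix is the same for all the labels, so their costs lie in an interval of length $O(\Lambda Mn^{1/4}\sqrt h)$. The claim follows from (A.2). □

### Proof of theorem 6

Let $x_1,\dots,x_m$ be positive integers and let $\tau$ be the target. We may assume $\max_i x_i\le\tau\le\sum_i x_i$.

*Spreading the numbers apart.* Put $H=8\sum_i x_i$ and $Q=3m(3m+1)/2$, and define
$$\alpha_v=\begin{cases}Hv,&1\le v\le3m,\\ Hv+x_{v-3m},&3m<v\le4m,\end{cases}\qquad \tau'=HQ+\tau .$$
If some of the $\alpha_v$ sum to $\tau'$, reduction modulo $H$ shows that some of the $x_i$ sum to $\tau$.

Conversely, suppose some of the $x_i$ sum to $\tau$. Their indices $v=3m+i$ sum to at most $4m^2\le Q$. Every integer in $[0,Q]$ is the sum of a subset of $\{1,\dots,3m\}$, so the index sum can be completed to $Q$. This gives a subset of the $\alpha_v$ with sum $\tau'$.

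For $v\ge2$, the gap $\gamma_v=\alpha_v-\alpha_{v-1}$ satisfies $\gamma_v\ge7H/8\ge7$ and $\alpha_v\le5m\gamma_v$.

*Building the cells.* Let $R=220m^2$. We create *marked* cells of weights $\alpha_{4m},\dots,\alpha_1$, in this order. We add unmarked cells so that the weights are non-increasing and
$$T(c)\le Ra_c\quad\text{for every cell }c,\text{ with equality exactly at the marked cells.} \tag{A.5}$$
After the last marked cell, place $R$ cells of weight $\alpha_1$. Between the marked cells of weights $\alpha=\alpha_v$ and $\alpha_{v-1}$, writing $\gamma=\gamma_v$, place two groups.

- The first group has $k_1=\lceil R\gamma/(2\alpha)\rceil$ cells of weight $\alpha$.
- The second group has total weight $V=R\gamma-\alpha_{v-1}-k_1\alpha$. This is divided as evenly as possible into $k_2=\lceil V/\alpha\rceil$ integer weights, in non-increasing order.

We have $V>R\gamma/2-2\alpha$, so $k_2\ge22m-2\ge20m$. Each weight in the second group is at most $\alpha$ and exceeds
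$$\alpha-\alpha/k_2-1\ge\alpha-\gamma/4-1>\alpha-\gamma/2 .$$
The whole sequence of weights is therefore non-increasing.

The two groups together weigh $R\gamma-\alpha_{v-1}$. By induction on $v$, the marked cell of weight $\alpha_v$ has $T(c)=R\alpha_v$. A cell in a first group, or among the final $R$ cells, has the same weight as the preceding marked cell and a smaller value of $T$. A cell in a second group has
$$T(c)\le R\alpha-k_1\alpha\le R(\alpha-\gamma/2)<Ra_c .$$
This proves (A.5).

No two marked cells are adjacent, and cell $n$ is unmarked. The total weight is $M=(R+1)\alpha_{4m}=O(m^3H)=O(m^4\tau)$. Every weight is at least $H$, so $n=O(m^3)$.

*The equivalence.* Paging one cell per round has cost $\hat\ell=\sum_c c\,a_c$ and delay $\hat d=\sum_{j<n}T(j)$. Describe any partition into intervals by the set $X$ of cells that are not last in their zones. By (1),
$$d=\hat d-\sum_{c\in X}T(c),\qquad \ell\ge\hat\ell+\sum_{c\in X}a_c ,$$
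and the inequality is an equality if $X$ has no two adjacent cells.

Set $D^*=(\hat d-R\tau')/M$, and ask whether some feasible partition has $\ell\le\hat\ell+\tau'$. If a set $X$ of marked cells has weight $\tau'$, it gives such a partition. Conversely, any such partition satisfies
$$\tau'\ge\sum_{c\in X}a_c\ge\frac1R\sum_{c\in X}T(c)\ge\tau' .$$
Equality holds throughout. By (A.5), $X$ consists of marked cells, and their weights sum to $\tau'$.

An algorithm for $\mathrm B_\infty$ taking $M^{1-\varepsilon}n^{O(1)}$ time would thus solve Subset Sum in $\tau^{1-\varepsilon}(m\log(2\tau))^{O(1)}$ time, contradicting [1] under SETH. The same holds for $\mathrm B_\le$ by taking $w=n$, and for $\mathrm B_=$ by trying every $w\le n$. □

## References

[1] A. Abboud, K. Bringmann, D. Hermelin and D. Shabtay, SETH-based lower bounds for Subset Sum and Bicriteria Path, ACM Transactions on Algorithms 18(1) (2022).

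[2] A. Abutaleb and V.O.K. Li, Paging strategy optimization in personal communication systems, Wireless Networks 3(3) (1997) 195–204.

[3] A. Aggarwal, B. Schieber and T. Tokuyama, Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications, Discrete & Computational Geometry 12 (1994) 263–280.

[4] A. Bar-Noy, P. Cheilaris, Y. Feng and M.J. Golin, Paging mobile users in cellular networks: Optimality versus complexity and simplicity, Theoretical Computer Science 470 (2013) 23–35.

[5] A. Bar-Noy, Y. Feng and M.J. Golin, Paging mobile users efficiently and optimally, in: *Proc. of IEEE INFOCOM* (2007).

[6] J.E. Beasley and N. Christofides, An algorithm for the resource constrained shortest path problem, Networks 19 (1989) 379–394.

[7] W.R. Bennett, Spectra of quantized signals, Bell System Technical Journal 27 (1948) 446–472.

[8] F. Eisenbrand and R. Weismantel, Proximity results and faster algorithms for integer programming using the Steinitz lemma, ACM Transactions on Algorithms 16(1) (2020).

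[9] M. Golin and Y. Zhang, A dynamic programming approach to length-limited Huffman coding, arXiv:0806.4899 (2008).

[10] G.Y. Handler and I. Zang, A dual algorithm for the constrained shortest path problem, Networks 10 (1980) 293–309.

[11] B. Krishnamachari, R.-H. Gau, S.B. Wicker and Z.J. Haas, Optimal sequential paging in cellular wireless networks, Wireless Networks 10 (2004) 121–131.

[12] G.L. Nemhauser and Z. Ullmann, Discrete dynamic programming and capital allocation, Management Science 15 (1969) 494–505.

[13] C. Rose and R. Yates, Minimizing the average cost of paging under delay constraints, Wireless Networks 1 (1995) 211–219.
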